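# When Does the Invisibility Cloak Cover Every Input? A Sharp Threshold in the Shuffled Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the invisibility cloak protocol, each of $n$ users splits an element of an abelian group of order $N$ into $m$ random additive shares, and all shares are shuffled together. Ghazi, Pagh and Velingker analyzed it through a property of two-user transcripts called *smoothness*: every input with the right sum explains the transcript in about the same number of ways. Later analyses need far fewer messages, but they treat one input at a time.

We ask when the transcript of all $n$ users is smooth, for all $N^{n-1}$ candidate inputs at once, and answer this for every fixed $m\ge3$. The threshold is $N\ln N\asymp n^{m-2}$, and we find its exact constant. Up to the threshold we give an asymptotic formula for the number of explanations of every input. When $N$ is polynomially below the threshold, the unchanged protocol is $(o(1),\delta)$-differentially private under sum-preserving changes with $\delta=\exp(-n^{\Omega(1)})$. No exact protocol with a constant number of messages achieves statistical distance this small.

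## 1 Introduction

We study exact aggregation in the shuffled model. Let $G$ be an abelian group of order $N\ge 2$. User $i$ holds $x_i\in G$ and sends $m$ elements of $G$, chosen uniformly subject to having sum $x_i$. The analyzer sees the $M=mn$ messages in random order. We call this sequence $y\in G^M$ the *transcript*. The protocol is the "split and mix" of Ishai et al. [15], rediscovered as the "invisibility cloak" by Ghazi, Pagh and Velingker [13].

For $B\subseteq[M]$ write $y_B=\sum_{v\in B}y_v$. A *splitting* is an ordered partition $(B_1,\dots,B_n)$ of $[M]$ into sets of size $m$. An input $x$ is *feasible* if $\sum_i x_i=y_{[M]}$. For feasible $x$ and a uniformly random splitting, let
$$L_y(x)=N^{n-1}\Pr[\,y_{B_i}=x_i\text{ for all }i\,].$$
This is the likelihood of $x$, normalized to have average 1 over the feasible inputs. We call $y$ *$\gamma$-smooth* if $|L_y(x)-1|\le\gamma$ for every feasible $x$.

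For $n=2$ this is Definition 2 of [13]. That paper describes the $n$-user property informally as the reason for privacy. Its proof uses only the two-user case, followed by a chain of swaps. The sharper analyses [2, 12] show that $L_y(x)\approx1$ with high probability for each *fixed* $x$. For constant $m$ their failure probability is polynomially small, whereas there are exponentially many inputs. So they leave room for every transcript to exclude some inputs and strongly favor others. We ask: *when does one transcript support all feasible inputs equally?*

### 1.1 Our Results

Throughout, $m\ge3$ is fixed and $n\to\infty$. The group and the true input may depend on $n$ arbitrarily. Set
$$D=\frac1N\binom Mm,\qquad \theta=n\sqrt{\frac{2\ln N}{D}},\qquad\text{so that}\qquad \theta^2\sim\frac{2\,m!}{m^m}\cdot\frac{N\ln N}{n^{m-2}}.$$

**Theorem 1.** *If $\theta=O(1)$, then with high probability*
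$$\max_xL_y(x)=e^{\theta}+o(1)\qquad\text{and}\qquad\min_xL_y(x)=e^{-\theta}+o(1),$$
*where $x$ ranges over the feasible inputs. If $\theta\to\infty$, then $\max_xL_y(x)\to\infty$ in probability.*

Thus, for fixed $\gamma>0$, being $\gamma$-smooth has a sharp threshold at $\theta=\ln(1+\gamma)$. The first part comes from a formula for the entire likelihood function. Let $\rho_y(a)$ be the number of $m$-sets $B$ with $y_B=a$, divided by $D$.

**Theorem 2.** *If $\theta=O(1)$, then with high probability, simultaneously for all feasible $x$,*
$$L_y(x)=(1+o(1))\prod_{i=1}^n\rho_y(x_i).$$

With polynomial room below the threshold, smoothness fails only very rarely.

**Theorem 3.** *Fix $\tau\in(0,1]$, let $N\le n^{m-2-\tau}$, and put $\delta=2\exp(-n^{\tau/(4m)})$. For large $n$, the transcript is $O(n^{-\tau/4})$-smooth except with probability $\delta$, and the protocol is $(O(n^{-\tau/4}),\delta)$-differentially private under sum-preserving changes.*

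*Conversely, if $N/n^{m-2}\to\infty$, then two inputs with the same sum have transcripts at statistical distance $1-o(1)$.*

So if $N=n^{c+o(1)}$ with $c$ not an integer, the least $m$ that gives any privacy already gives $\delta=\exp(-n^{\Omega(1)})$.

### 1.2 Discussion of Related Work and Applications

**Secure Aggregation in the Shuffled Model.** Ghazi, Manurangsi, Pagh and Velingker [12] and Balle et al. [2] showed that a constant number of messages suffices when $N$ and $1/\delta$ are polynomial in $n$. For $m\ge4$, the bound of [2] on statistical distance is $\sqrt{N(e/n)^{m-2}}$. Together with Theorem 1, this separates the two notions. In the range $n^{m-2}/\ln n\ll N\ll n^{m-2}$, any two fixed inputs with equal sums are indistinguishable, yet almost no transcript is smooth.

| Reference | Messages per user | Guarantee | Inputs covered |
|---|---|---|---|
| [15] | $O(\log(nN/\delta))$ | statistical distance $\delta$ | each fixed pair |
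| [2, 12] | $O(1+\log_n(N/\delta))$ | statistical distance $\delta$ | each fixed pair |
| Theorem 3 | fixed $m\ge 2+\tau+\log_nN$ | likelihood ratios $1+o(1)$, except with probability $e^{-n^{\Omega(1)}}$ | all at once |

*Figure 1: Guarantees for the same protocol, for inputs with equal sums.*

It is also shown in [12] that every exact $m$-message protocol over a finite field has statistical distance at least $(10nm)^{-5m}$. Hence Theorem 3 cannot be obtained by bounding statistical distance. It needs the multiplicative slack in the privacy notion of [13]. Protocols that tolerate error in the sum and protect only single-user changes can have very small or zero $\delta$ by other means [5, 11].

**Deniability.** A smooth transcript has an explanation for every feasible input, including one chosen after the transcript is seen. It also moves every prior by almost exactly what the sum alone would (Section 2.7).

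**Counting Partitions with Prescribed Sums.** The closest mathematical work is by Eberhard, Manners and Mrazović [10] and Eberhard [9]. They count tuples of bijections $[n]\to G$ with a prescribed sum, where $N=n$. We borrow their division of frequencies into sparse and dense ones, and Lemma 8 is an analogue of their square-root cancellation bound.

They sum the error terms in absolute value, which is not enough here. The frequencies with one nontrivial coordinate already give $n(N-1)$ terms of root mean square $\Theta(n^{-m/2})$. That approach would therefore stop near $N=n^{m/2-1}$, about the square root of the threshold.

### 1.3 Counting the Splittings

**Privacy Intuition.** If the blocks of a splitting were independent, the likelihood would factor as in Theorem 2. The $N$ numbers $\rho_y(a)-1$ resemble independent Gaussians of variance $1/D$. An observer who gives nearly all users the most frequent value $a$ gains a factor $(1+\sqrt{2\ln N/D})^n\approx e^\theta$. The work lies in showing that disjointness of the blocks has a negligible effect for *every* $x$.

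To avoid a union bound over inputs, we attach a variable $t_v$ to each message and a polynomial in $t$ to each value $a\in G$. Disjointness then means keeping only the squarefree monomials in a product of these polynomials. We extract them with random phases, as in Glynn's formula for the permanent [14]. The product can be bounded factor by factor, so only $N$ polynomials have to be controlled.

## 2 Analysis

**Overview.** Section 2.2 collects estimates for subset sums of a transcript. Sections 2.3 and 2.4 treat the two parts of the Fourier expansion of $L_y$. We then prove the theorems in the order 3, 2, 1.

### 2.1 Preliminaries

**Notation.** Constants $C$ and implied constants depend only on $m$ and, where $\theta=O(1)$ is assumed, on that bound. The notation $\tilde O$ hides powers of $\ln n$, and $(M)_k$ is the falling factorial. We take $n$ large in terms of all fixed parameters. For $W\subseteq[M]$ let
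$$\mu_k=\frac{M^k}N,\qquad d_{W,k}(b)=\sum_{A\subseteq W,\,|A|=k}\Big(\mathbf 1[y_A=b]-\frac1N\Big),\qquad \Lambda_k=\max_b\#\{A:|A|=k,\ y_A=b\}.$$
For $|A|\le m$ put $c_a(A)=d_{[M]\setminus A,\,m-|A|}(a-y_A)$. Define
$$g(a)=\rho_y(a)-1=\frac{c_a(\emptyset)}D,\qquad g^*=\max_a|g(a)|,$$
$$\kappa^2=\max_a\frac1{D^2}\sum_{A\neq\emptyset}c_a(A)^2,\qquad \Delta=\frac{\Lambda_{m-1}\Lambda_{m-2}}{D^2}.$$
Every $m$-set contains $2^m$ sets $A$, so
$$\sum_A|c_a(A)|\le2^m(\Lambda_m+D).\tag{1}$$

**Differential Privacy and the Shuffled Model.** Let $P_x$ be the law of the transcript on input $x$. Following [13], the protocol is *$(\varepsilon,\delta)$-differentially private under sum-preserving changes* if $P_x(S)\le e^\varepsilon P_{x'}(S)+\delta$ for all events $S$ and all $x,x'$ with equal sums.

Let $U_s$ be the uniform law on sequences in $G^M$ with sum $s$. Averaging over the shuffle gives
$$P_x(y)=L_y(x)\,U_s(y)\qquad\text{whenever }\textstyle\sum_ix_i=y_{[M]}=s.\tag{2}$$
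In particular, $U_s$ is a mixture of the laws $P_x$. The properties we establish do not depend on the order of $y$, so under $P_x$ we may work with the unshuffled sequence. There the users are independent, and any $m-1$ shares of one user are independent and uniform.

**Two Cited Inequalities.** Besides the inequalities of Hoeffding, Bernstein and Freedman, we use the following.

*Fact A* (Boucheron et al. [3, Theorem 2]). Let $Z$ be a real function of independent variables $t_v$. Let $Z_v'$ be its value after resampling $t_v$, and let $V^+=\mathbf E[\sum_v(Z-Z_v')_+^2\mid t]$. Then $\|(Z-\mathbf EZ)_+\|_p\le2\sqrt p\,\|\sqrt{V^+}\|_p$ for $p\ge2$.

*Fact B* (Roos [17, Theorem 1.2]). Let $Z$ be a complex matrix with $M$ rows and at most $M$ columns. For a set $K$ of columns, let $f(K)$ be the mean of $\big|\operatorname{per}Z[A,K]/|K|!\big|^2$ over all sets $A$ of $|K|$ rows. Then $f(K\cup K')\le f(K)f(K')$ for disjoint $K,K'$.

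### 2.2 Common Lemmas

The first lemma is proved by an induction in the style of Kim and Vu [16].

**Lemma 1.** *Let $k\le2m$, $N\le n^{m+1}$ and $\ell\ge\ln^2n$. Let $Z$ be an array with $k$ columns and at most $M$ independent rows, each entry being uniform on $G$. Given sets of rows $I_1,\dots,I_k$, let*
$$T(b)=\sum\Big(\mathbf 1[Z_{i_1,1}+\dots+Z_{i_k,k}=b]-\frac1N\Big),$$
*summed over distinct $i_1\in I_1,\dots,i_k\in I_k$. Then $\max_b|T(b)|\le C\ell^k\sqrt{1+\mu_k}$ except with probability $e^{-\ell}$.*

Since $\ell$ can be doubled, the same statement holds for polynomially many arrays at once.

*Proof.* The case $k=0$ is trivial. Grouping tuples by their largest row gives
$$T(b)=\sum_{r=1}^k\sum_{i\in I_r}T_{i,r}(b-Z_{i,r}),$$
where $T_{i,r}$ is the analogous sum over rows before $i$, with column $r$ omitted. By induction, all $|T_{i,r}|$ are at most $\beta=C\ell^{k-1}\sqrt{1+\mu_{k-1}}$, except with probability $e^{-2\ell}$. Replace $T_{i,r}$ by zero whenever this bound fails, which is determined by the rows before $i$.

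Over $G$, the function $T_{i,r}$ has mean zero and mean absolute value at most $2\mu_{k-1}$. So for fixed $r$ and $b$ the inner sum is a martingale. Its increments are at most $\beta$, and each has conditional variance at most $\min(\beta^2,2\beta\mu_{k-1})\le C\ell^{2k-2}\mu_{k-1}$. Freedman's inequality bounds it by $C(\sqrt{\ell^{2k-1}\mu_k}+\ell\beta)$, except with probability $e^{-2\ell}$. Take a union bound over $r$ and $b$. ∎

**Lemma 2.** *Let $\tau\in(0,1]$, $N\le n^{m-2-\tau}$ and $y\sim P_x$. Except with probability $\exp(-n^{\tau/(4m)})$, we have $\Lambda_k\le2\mu_k$ for $m-2\le k\le m$, and both $ng^*$ and $n\kappa$ are $O(n^{-\tau/4})$.*

*Proof.* Put $\ell=n^{\tau/(4m)}$. Set aside the $n$ sets that consist of all shares of one user. Any other set of size $k\le m$ takes a proper subset of the shares of each user it meets, and the sum over such a subset is uniform. Classify the sets by the list of these subsets of $[m]$. For each of the $O(1)$ classes, apply Lemma 1 with the users as rows. This gives
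$$\max_b|d_{W,k}(b)|\le C\ell^m\sqrt{1+\mu_k}+n\,\mathbf 1[k=m]$$
for all $k\le m$ and all $W$ that omit at most $m$ positions.

We have $\ell^m=n^{\tau/4}$, $\mu_{m-2}\ge n^\tau$ and $D=\Omega(n^{2+\tau})$, so the claims on $\Lambda_k$ and $g^*$ follow. For $r\ge1$ we also get $\sum_{|A|=r}c_a(A)^2\le C\ell^{2m}D$. If $\mu_{m-r}\ge1$ this holds term by term. Otherwise each $|c_a(A)|$ is at most $C\ell^m$, and we use (1). Hence $n\kappa\le C\ell^mn/\sqrt D=O(n^{-\tau/4})$. ∎

At the threshold we cannot afford to lose logarithms, so we need finer estimates.

**Lemma 3.** *Let $n^{1/2}\le N\le n^{m+1}$ and $1\le k\le m$, and let the $y_v$, $v\in W$, be independent and uniform. Except with probability $e^{-\ln^2n}$, we have $\max_b|d_{W,k}(b)|=\tilde O(\sqrt{1+\mu_k})$ and, for all $c\in G$,*
$$\frac1N\sum_bd_{W,k}(b)\,d_{W,k}(b+c)=\frac1N\binom{|W|}k\mathbf 1[c=0]+\tilde O(\mu_kn^{-1/4}).$$

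*Proof.* The first claim is Lemma 1 with the positions as rows. The left side of the second equals $\frac1N\sum_{A,A'}(\mathbf 1[y_{A'}-y_A=c]-\frac1N)$. The pairs $A=A'$ give the main term, up to $\mu_k/N$. For the pairs with $|A\setminus A'|=q\ge1$, apply Lemma 1 with $q$ columns $y_v$ and $q$ columns $-y_v$. They contribute $N^{-1}M^{k-q}\,\tilde O(1+M^qN^{-1/2})=\tilde O(\mu_kn^{-1/4})$. ∎

**Lemma 4.** *Let $n^{1/2}\le N\le n^{m-3/4}$ and $y\sim U_s$. With high probability:*

*(a) $\Lambda_k=O(\mu_k+\ln n)$ for all $k\le m$;*

*(b) $\kappa=O(D^{-1/2})$;*

*(c) both $\max_ag(a)$ and $-\min_ag(a)$ equal $(1+o(1))\theta/n$.*

*Proof.* We prove (a) and (b) for independent uniform $y_v$, with failure probability $o(1/N)$. Conditioning on the sum then costs a factor $N$.

(a) We use induction from $\Lambda_0=1$, and show also that $\Lambda_k=O(1)$ when $\mu_k\le n^{-1/2}$. If $\mu_k>n^{1/2}$, use Lemma 3. Otherwise $\mu_{k-1}\le n^{-1/2}$, so $\Lambda_{k-1}=O(1)$.

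Fix $b$. The number of $k$-sets with sum $b$ and largest element $v$ is at most $\Lambda_{k-1}$. Given $y_1,\dots,y_{v-1}$, it is nonzero with probability at most $\mu_{k-1}$. So it is nonzero for $j$ or more values of $v$ with probability at most $\mu_k^j/j!$. This is at most $n^{-3m}$ for some $j=O(\mu_k+\ln n)$, and for $j=6m$ when $\mu_k\le n^{-1/2}$. Take a union bound over $b$.

(b) Fix $r\ge1$ and let $k=m-r$. We show that $\sum_{|A|=r}c_a(A)^2=O(D)$ for all $a$. If $\mu_k\le n^{-1/2}$, which includes $k=0$, then every $c_a(A)$ is $O(1)$ and (1) suffices.

Otherwise let $W$ be a uniformly random subset of $[M]$. Then $c_a(A)=2^m\,\mathbf E_W\big[\mathbf 1[A\cap W=\emptyset]\,d_{W,k}(a-y_A)\big]$, and Jensen's inequality gives
$$\sum_{|A|=r}c_a(A)^2\le4^mM^{r-1}\,\mathbf E_W\max_b\sum_{v\notin W}d_{W,k}(b-y_v)^2.$$
Fix $W$, and condition on values $(y_v)_{v\in W}$ that satisfy Lemma 3. The summands are then independent, with mean $O(\mu_k)$ and size $\tilde O(1+\mu_k)$. Since $M\mu_k\ge n^{1/2}$, Bernstein's inequality shows that the maximum is $O(M\mu_k)$, except with probability $n^{-\omega(1)}$. The maximum is always polynomially bounded. By Markov's inequality, the exceptional sets $W$ therefore contribute at most 1 to the mean, except with probability $n^{-\omega(1)}$. Finally, $M^r\mu_k=O(D)$.

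(c) We use Lindeberg replacement with a soft maximum, as in [4, 6]. Under $U_s$, the values $y_1,\dots,y_{M-1}$ are independent and uniform. As vectors indexed by $G$, we have $\sqrt D\,g=\sum_{v\le M}X_v$, where
$$X_v(a)=D^{-1/2}\,d_{[v-1],m-1}(a-y_v).$$
For $v<M$ these are martingale differences. Let $\sigma_v^2=\binom{v-1}{m-1}/\binom Mm$. By Lemma 3, all $\|X_v\|_\infty$ are $\tilde O(n^{-3/8})$, and for $v<M$ the conditional covariance of $X_v$ is $\sigma_v^2I$ up to entrywise error $\tilde O(n^{-5/4})$. These bounds fail with probability $n^{-\omega(1)}$ and all quantities are polynomially bounded, so the failures are negligible in expectations.

Put $\lambda=\ln N$ and $\Phi(z)=\lambda^{-1}\ln\sum_ae^{\lambda z_a}$. Then $|\Phi(z)-\max_az_a|\le1$. Let $\Psi=\psi(\Phi/\sqrt{2\lambda})$, where $\psi:\mathbf R\to[0,1]$ is a fixed smooth bump function with $\psi(1)=1$. The absolute values of the second and third partial derivatives of $\Psi$ sum to $\tilde O(1)$.

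Replace $X_{M-1},\dots,X_1$, in this order, by independent Gaussian vectors with covariances $\sigma_v^2I$. By Taylor's theorem, each step changes the expectation of $\Psi$ of the sum by $\tilde O(n^{-5/4}+n^{-9/8})$, so the total change is $o(1)$. The Gaussian sum has $N$ independent coordinates of variance $1-1/n$, so its maximum is $(1+o(1))\sqrt{2\ln N}$ in probability. The bump can be arbitrarily narrow, and $X_M$ is negligible. This proves the claim for $g$, and the same argument applies to $-g$. ∎

### 2.3 Analysis of Sparse Frequencies

In this section $y$ is arbitrary. Let $h_a(B)=N\,\mathbf 1[y_B=a]-1$ and $t_B=\prod_{v\in B}t_v$, and define
$$H_a(t)=\binom Mm^{-1}\sum_{|B|=m}h_a(B)\,t_B.$$
Let the $t_v=2e^{i\phi_v}$ be independent, where $\phi_v$ has density $(1+\cos\phi)/(2\pi)$. Then $\mathbf Et_v=1$ and $\mathbf Et_v^k=0$ for $k\ge2$, so taking expectations removes exactly the overlapping blocks. For a random splitting and $S\subseteq[n]$ of size $j$, this gives
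$$\mathbf E\prod_{i\in S}h_{x_i}(B_i)=\frac{((M)_m)^j}{(M)_{mj}}\;\mathbf E_t\prod_{i\in S}H_{x_i}(t).\tag{3}$$
The prefactor tends to 1 for fixed $j$. It is always at most $e^{mj}$, because $(M)_k\ge(M/e)^k$.

**Lemma 5.** *For all $a\in G$ and $p\ge1$, we have $\|H_a(t)-g(a)\|_p\le C(p\kappa+p^{3/2}\sqrt\Delta)$.*

*Proof.* We may assume $p\ge2$. We iterate a moment inequality through the derivatives of $H=H_a$, as in [1]. Write $|\cdot|$ for the Euclidean norm of an array.

With $z_v=t_v-1$ we have $H=D^{-1}\sum_Ac_a(A)z_A$. The monomials $z_A$ are orthogonal, and $\mathbf E|z_v|^2=3$. Hence $\mathbf EH=g(a)$, and both $\mathbf E|\nabla H|$ and $\mathbf E|\nabla^2H|$ are at most $C\kappa$. Fact A, applied to $\pm\operatorname{Re}H$ and $\pm\operatorname{Im}H$, gives
$$\|H-g(a)\|_p\le C\sqrt p\,\big\||\nabla H|\big\|_p.$$

Now let $F$ be a vector of multilinear polynomials, and choose a unit vector $w$ with $|F|=\langle w,F\rangle$. Resampling $t_v$ lowers $|F|$ by at most $4|\langle w,\partial_vF\rangle|$. So Fact A gives
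$$\big\||F|\big\|_p\le\mathbf E|F|+C\sqrt p\,\big\|\,\|\nabla F\|_{\rm op}\big\|_p.$$
Apply this first to $F=\nabla H$, using $\|\nabla F\|_{\rm op}\le|\nabla^2H|$, and then to $F=\nabla^2H$. In the second case $\nabla F$ has entries $\partial_u\partial_{u'}\partial_vH$, with rows $(u,u')$ and columns $v$. Since $\Lambda_k\ge\binom Mk/N$, its absolute row sums are $O(\Lambda_{m-2}/D)$ and its absolute column sums are $O(\Lambda_{m-1}/D)$. By the Schur test, its operator norm is $O(\sqrt\Delta)$. Combining the three bounds proves the lemma. ∎

For $J\le n$ and $x_1,\dots,x_J\in G$, let
$$E_j=\sum_{S\subseteq[J],\,|S|=j}\mathbf E\prod_{i\in S}h_{x_i}(B_i),\qquad\text{so that}\qquad\sum_{j=0}^JE_j=N^J\Pr[y_{B_i}=x_i\text{ for all }i\le J].$$

**Lemma 6.** *There is a constant $C_1$ such that, for $1\le j\le J$,*
$$|E_j|\le\Big(C_1\big(Jg^*/j+J\kappa+J\sqrt{j\Delta}\big)\Big)^j.\tag{4}$$
*Suppose also that $Jg^*=O(1)$ and $J\kappa\to0$, and that $j^*\le J$ satisfies $j^*\to\infty$ and $C_1J\sqrt{j^*\Delta}\le1/4$. Then $\sum_{j\le j^*}E_j=\prod_{i\le J}\rho_y(x_i)+o(1)$, uniformly in $x$.*

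*Proof.* Inequality (4) follows from (3), Hölder's inequality, Lemma 5 with $p=j$, and $\binom Jj\le(eJ/j)^j$.

For the second part, let $e_j$ be the $j$th elementary symmetric polynomial in $g(x_1),\dots,g(x_J)$, so that $\sum_je_j=\prod_i\rho_y(x_i)$. The hypotheses imply $J\sqrt\Delta\to0$. For fixed $j$, Lemma 5 therefore gives $\|H_a-g(a)\|_j=o(1/J)$, and (3) gives $E_j=e_j+o(1)$. By (4), we have $|E_j|\le2^{-j}$ for all $j$ between some constant and $j^*$. Also $|e_j|\le(Jg^*)^j/j!$. Dominated convergence completes the proof. ∎

### 2.4 Analysis of Dense Frequencies

From now on $t$ ranges over the polydisc $|t_v|\le1$. For a character $\chi$ of $G$ let
$$\hat t(\chi)=\frac1M\sum_vt_v\chi(y_v),\qquad u_\chi(t)=\binom Mm^{-1}\sum_{|B|=m}t_B\,\chi(y_B)=\hat t(\chi)^m+O(1/n).$$
Call a set $P$ of positions *unbiased* if $|\mathbf E_{v\in P}\chi(y_v)|\le n^{-1/4}$ for all $\chi\ne1$. In that case any set $Q$ of at most $n^{1/4}$ characters has a Gram matrix on $P$ of norm at most 2, so
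$$\sum_{\chi\in Q}\big|\mathbf E_{v\in P}\,t_v\chi(y_v)\big|^2\le2.\tag{5}$$

Fix $\eta\in(0,1)$ and let $\Gamma(t)=\{\chi:|\hat t(\chi)|\ge\eta\}$. If $[M]$ is unbiased, then $|\Gamma(t)|\le2/\eta^2$ by (5). We call $y$ *$\eta$-tame* if $[M]$ is unbiased and
$$\Big|\sum_{\chi\notin\Gamma(t)}\bar\chi(a)\,u_\chi(t)\Big|\le C_2\eta\qquad\text{for all }t\text{ and }a.\tag{6}$$
Here $C_2=C_2(m)$ is the constant produced by the next proof. The device of cutting a random set into small pieces to make a union bound affordable is due to Conlon and Gowers [7].

**Lemma 7.** *Fix $\eta\in(0,1)$ and $K\ge1$. Let $N\le n^{m-2}$, and let $y\sim P_x$ or $y\sim U_s$. The probability that $\Lambda_{m-2}\le K\mu_{m-2}$ but $y$ is not $\eta$-tame is at most $\exp(-n^{1/(4m)})$.*

*Proof.* It suffices to treat $P_x$. Divide the users into $q$ nearly equal groups, whose sets of positions are $W_1,\dots,W_q$. Here $q\ge K/\eta^3$ is a large constant.

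Convolutions and norms on $G$ use the uniform probability measure, and $\hat f(\chi)=\mathbf E_bf(b)\chi(b)$. Let
$$f_l(b)=\frac{qN}M\sum_{v\in W_l}t_v\mathbf 1[y_v=b].$$
Then $|\hat f_l|\le2$ and $\hat t=\frac1q\sum_l\hat f_l$. For a tuple $I=(l_1,\dots,l_{m-1})$ of distinct groups, let $W_I$ be their union and let $\varphi_I=f_{l_1}*\dots*f_{l_{m-1}}$. For $|Q|\le n^{1/4}$ let $\varphi_{I,Q}=\sum_{\chi\in Q}\hat\varphi_I(\chi)\bar\chi$ and $\psi_{I,Q}=\varphi_I-\varphi_{I,Q}$. We use three events.

(i) *Every $W_l$ is unbiased, and hence so is $[M]$.* By Hoeffding's inequality over the users, this fails with probability at most $e^{-n^{1/3}}$. On this event, (5) for $l_1$ and $l_2$ and the Cauchy–Schwarz inequality give
$$\|\varphi_{I,Q}\|_\infty\le\sum_{\chi\in Q}|\hat\varphi_I(\chi)|\le C.\tag{7}$$

(ii) *$\|\varphi_I\|_\infty\le2$ for all $I$ and $t$.* It suffices to take $t\equiv1$. Apply Lemma 1 with the users as rows and $\ell=n^{1/(3m)}$, once for each choice of share indices. Since $\mu_{m-1}\ge n$, this gives $\varphi_I=1+o(1)$ everywhere, except with probability $e^{-\ell}$.

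(iii) *For all $I,Q,a$ and $t$,*
$$\frac1M\sum_{v\notin W_I}|\psi_{I,Q}(a-y_v)|\le\|\psi_{I,Q}\|_1+C\eta.$$
Condition on the shares in $W_I$, assuming the parts of (i) and (ii) that concern them. Then $\psi_{I,Q}$ is bounded by $C$. It is also linear in each of the $m-1$ vectors $t|_{W_{l}}$, $l\in I$. So it suffices to let $t|_{W_I}$ range over an $\eta$-net in the maximum norm, of size $\exp(O(\frac nq\ln\frac2\eta))$. There are $e^{o(n)}$ choices of $(I,Q,a)$. For each choice and each net point, Hoeffding's inequality over the remaining users gives failure probability $e^{-\Omega(\eta^2n)}$. For large $q$, the total is exponentially small.

Now assume (i)–(iii) and $\Lambda_{m-2}\le K\mu_{m-2}$. Fix $t$ and $a$, and write $\Gamma=\Gamma(t)$. By orthogonality, $\sum_\chi\bar\chi(a)u_\chi(t)$ is $N/(M)_m$ times the sum of $t_{v_1}\cdots t_{v_m}$ over tuples of distinct positions whose shares add up to $a$. There are $O(M^2\Lambda_{m-2})$ such tuples, of which $O(M^2\Lambda_{m-2}/q)$ use some group twice. Hence
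$$\sum_\chi\bar\chi(a)u_\chi(t)=\frac1{q^{m-1}}\sum_I\frac1M\sum_{v\notin W_I}t_v\,\varphi_I(a-y_v)+O(\eta).\tag{8}$$

For each $I$ take $Q=\Gamma\cup\{\chi:|\hat f_{l_1}(\chi)|\ge n^{-1/10}\}$. By (5), $|Q|\le n^{1/4}$. The function $f_{l_2}*\dots*f_{l_{m-1}}$ is bounded by $Kq^{m-2}$, so Parseval's identity gives $\|\psi_{I,Q}\|_2\le Kq^{m-2}n^{-1/10}=o(1)$.

By (iii), we may replace $\varphi_I$ by $\varphi_{I,Q}$ in (8). By (7), we may then extend the sum to all $v$. Both steps cost $O(\eta)$, and the term of $I$ becomes
$$\sum_{\chi\in Q}\bar\chi(a)\,\hat\varphi_I(\chi)\,\hat t(\chi).$$
The characters outside $\Gamma$ contribute $O(\eta)$, again by (7). Finally, $q^{-(m-1)}\sum_I\hat\varphi_I=\hat t^{\,m-1}+O(1/q)$ and $|\Gamma|/q\le2\eta$. So (8) equals $\sum_{\chi\in\Gamma}\bar\chi(a)u_\chi(t)+O(\eta)$, which is (6). ∎

For the rest of this section let $r=\lceil\ln\ln n\rceil$. For a vector $c$ of multiplicities write $\operatorname{mult}(c)=(\sum_ic_i)!/\prod_ic_i!$.

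**Lemma 8.** *Let $[M]$ be unbiased. Let $Z$ have at most $M$ columns, each of the form $(\chi(y_v))_{v\in[M]}$. Suppose that at most $r$ distinct characters occur, with multiplicities $c$. Then, in the notation of Fact B, $f(\text{all columns})\le e^{o(n)}/\operatorname{mult}(c)$, uniformly in $Z$.*

*Proof.* First consider a set $K$ of $k\le\sqrt{\ln n}$ columns, with characters $\chi_1,\dots,\chi_k$ and multiplicities $b$. Expanding the square gives
$$f(K)=\mathbf E\prod_{w=1}^k(\chi_w\bar\chi_{\sigma(w)})(y_{v_w}),$$
where $\sigma$ is a random permutation and $v_1,\dots,v_k$ are random distinct positions. With probability $1/\operatorname{mult}(b)$, all the characters in this product are trivial. Otherwise, averaging one nontrivial factor with the other positions fixed gives at most $2n^{-1/4}$ in absolute value. Since $\operatorname{mult}(b)\le r^k=n^{o(1)}$, we get $f(K)\le2/\operatorname{mult}(b)$.

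Now let $d=\lceil M/\sqrt{\ln n}\rceil$ and $b_\chi=\lfloor c_\chi/d\rfloor$. Divide the columns into $d$ sets with multiplicities $b$ and a remainder of at most $rd$ columns, on which $f\le1$. Fact B gives the bound $2^d\operatorname{mult}(b)^{-d}$.

The standard entropy bounds for multinomial coefficients [8, Theorem 11.1.3] give $\operatorname{mult}(db)\le(k+1)^{rd}\operatorname{mult}(b)^d$. Every word with multiplicities $c$ arises from one with multiplicities $db$ by inserting at most $rd$ letters. So $\operatorname{mult}(c)\le\binom M{rd}r^{rd}\operatorname{mult}(db)$. All the extra factors are $e^{o(n)}$. ∎

**Lemma 9.** *For every $\alpha\in(0,1/2)$ there is an $\eta>0$ with the following property. If $N\le n^m$, $y$ is $\eta$-tame and $x$ is feasible, then, with $J=n$,*
$$\Big|L_y(x)-\sum_{j\le\alpha n}E_j\Big|\le e^{-\alpha n/5}.$$

*Proof.* For a tuple $\xi=(\xi_1,\dots,\xi_n)$ of characters let $w(\xi)=\mathbf E\prod_i\xi_i(y_{B_i}-x_i)$. Fourier inversion gives $L_y(x)=\frac1N\sum_\xi w(\xi)$. Call $\xi$ *sparse* if one character fills at least $(1-\alpha)n$ coordinates, and *dense* otherwise.

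Since $x$ is feasible, $w(\xi)$ is unchanged when all coordinates are multiplied by the same character. So in a sparse tuple we may make the majority character trivial, which cancels the factor $1/N$. As $h_a(B)=\sum_{\chi\ne1}\chi(y_B-a)$, the sparse tuples contribute exactly $\sum_{j\le\alpha n}E_j$. It remains to bound the sum over dense tuples.

Call a character *popular* in $\xi$ if it occurs more than $n/r$ times. Let $R$ be the set of popular characters, so $|R|<r$, and let $c$ list their multiplicities. Let $S$ be the set of the other coordinates, and let $j=|S|$. Whether $\xi$ is dense depends only on $c$. Fix $S$ and the coordinates outside $S$. Then $\xi_S$ ranges over the set $\Xi$ of tuples that avoid $R$ and use no character more than $n/r$ times. Define
$$F(t)=\sum_{\xi_S\in\Xi}\ \prod_{i\in S}\bar\xi_i(x_i)\,u_{\xi_i}(t).$$

**Step 1: $|F(t)|\le e^{o(n)}((C_2+9)\eta)^j$ on the polydisc.** Fix $t$ and let $\Gamma=\Gamma(t)$. We remove the multiplicity constraint outside $\Gamma$ by inclusion–exclusion. This writes $F(t)$ as a signed sum over sets $T$ of fewer than $r$ characters, disjoint from $\Gamma\cup R$. In the term of $T$, the tuple avoids $R$, uses each character of $\Gamma$ at most $n/r$ times, and uses each character of $T$ more than $n/r$ times. There are $e^{o(n)}$ sets $T$.

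By (5) and $m\ge3$,
$$\sum_{\chi\in\Gamma}|u_\chi|\le3,\qquad\sum_{\chi\in(R\cup T)\setminus\Gamma}|u_\chi|\le3\eta.$$
Label each coordinate by its character if that lies in $\Gamma\cup T$, and by a star otherwise. The multiplicity constraints depend only on the labels. So each starred coordinate is summed freely over the characters outside $\Gamma\cup R\cup T$. By (6), it contributes a factor of absolute value at most $(C_2+3)\eta$.

At most $|\Gamma|n/r$ labels lie in $\Gamma$. Weight each of them by $\eta$, compensate for this, and sum over all labelings. The term of $T$ is then at most
$$\eta^{-|\Gamma|n/r}\big(3\eta+3\eta+(C_2+3)\eta\big)^j$$
in absolute value. Since $|\Gamma|\le2/\eta^2$ and $r\to\infty$, Step 1 follows.

**Step 2: summing over $\Xi$.** Condition on $A=\bigcup_{i\in S}B_i$. The blocks inside and outside $A$ are then independent. The inside factor, summed over $\Xi$, equals $((M)_m)^j/(mj)!$ times the coefficient of $t_A$ in $F$. That coefficient is at most $\sup|F|$ in absolute value.

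Up to a phase, the outside factor is the normalized permanent on the rows $[M]\setminus A$ of a matrix as in Lemma 8, with multiplicities $mc$. Also $\operatorname{mult}(mc)\ge\operatorname{mult}(c)^m$. Averaging over $A$ and applying the Cauchy–Schwarz inequality gives
$$\Big|\sum_{\xi_S\in\Xi}w(\xi)\Big|\le e^{o(n)}\,\frac{M^{mj}}{(mj)!}\,((C_2+9)\eta)^j\,\operatorname{mult}(c)^{-m/2}.$$

**Step 3: summing over the rest.** There are $e^{o(n)}$ choices of $(R,c)$. Each allows $\binom nj\operatorname{mult}(c)$ choices of $S$ and of the coordinates outside $S$. Let $\zeta=\alpha/(10(m+1))$, and choose $\eta$ so that $(C_2+9)\eta\le\zeta^{m+1}/2$. We have $\binom nj\zeta^j\le e^{\zeta n}$ and $(\zeta M)^{mj}/(mj)!\le e^{\zeta M}$. Since $m\ge3$, each $(R,c)$ contributes at most
$$e^{\alpha n/10+o(n)}\,2^{-j}\operatorname{mult}(c)^{-1/2}.$$

Let $c_{\max}$ be the largest entry of $c$, or 0 if $R$ is empty. Inserting the classes in decreasing order of size and using $\binom{2k}k\ge2^k$ shows that $\operatorname{mult}(c)\ge2^{n-j-c_{\max}}$. A dense tuple has $c_{\max}<(1-\alpha)n$. So the dense tuples contribute at most $e^{\alpha n/10+o(n)}2^{-\alpha n/2}\le e^{-\alpha n/5}$ in total. ∎

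### 2.5 Analysis of Privacy under Sum-Preserving Changes

*Proof of Theorem 3.* On the event of Lemma 2 we have $\Delta\le Cn^{-3}$. Choose a constant $\alpha\in(0,1/2)$ so that $C_1n\sqrt{\alpha n\Delta}\le1/4$ on this event. Take $\eta$ from Lemma 9, and apply Lemma 7 with $K=2$. Except with probability $\delta$, the transcript satisfies Lemma 2 and is $\eta$-tame.

In that case, for $1\le j\le\alpha n$, the base in (4) is at most $1/2$ and is also $O(n^{-\tau/4}+\sqrt{j/n})$. By Lemma 9, every feasible $x$ satisfies
$$|L_y(x)-1|\le e^{-\alpha n/5}+C\sum_{j\ge1}2^{-j}\big(n^{-\tau/4}+\sqrt{j/n}\big)\le\gamma,\qquad\gamma=O(n^{-\tau/4}).$$
As in the two-user argument of [13], equation (2) now gives $P_x(S)\le\frac{1+\gamma}{1-\gamma}P_{x'}(S)+\delta$ whenever $x$ and $x'$ have the same sum.

For the converse, suppose that $D=o(n^2)$. Fix $a\in G$ and $b\ne0$. Compare $x=(a,\dots,a)$ with $x'=(a+b,a-b,a+b,a-b,\dots)$, whose last entry is $a$ if $n$ is odd. Count the $m$-sets with sum $a$. The users' own sets contribute $n$ under $x$, and at most 1 under $x'$.

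Every other $m$-set has a uniform sum, so the rest of the count has the same mean under both inputs. Let $B,B'$ be two such sets. If $B$ meets a user that $B'$ misses, then $y_B$ and $y_{B'}$ are independent. Each $B$ meets exactly the same users as only $O(1)$ sets $B'$. So the variance is $O(D)=o(n^2)$, and Chebyshev's inequality separates the two laws. ∎

### 2.6 Analysis of Smoothness at the Threshold

Let $x^*$ be the true input and $s$ its sum. By passing to subsequences, we may assume that $N$ stays within one of the ranges considered below.

*Proof of Theorem 2.* If $N\le n^{1/2}$, apply Theorem 3 and Lemma 2 with $\tau=1/2$. Both sides of the formula are then $1+o(1)$.

Otherwise $N=O(n^{m-2}/\ln n)$. First let $y\sim U_s$. By Lemma 4, with high probability,
$$\Lambda_{m-2}=O(\mu_{m-2}),\qquad\Delta=O(n^{-3}),\qquad ng^*=O(1),\qquad n\kappa=O(n/\sqrt D)\to0.$$
Choose $\alpha$ and $\eta$ as in the proof of Theorem 3. By Lemma 7, $y$ is $\eta$-tame with high probability. Lemma 9 and Lemma 6, with $J=n$ and $j^*=\lfloor\alpha n\rfloor$, give $L_y(x)=\prod_i\rho_y(x_i)+o(1)$ for all feasible $x$. The product is bounded away from zero because $ng^*=O(1)$, so the error is also multiplicative.

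It remains to pass from $U_s$ to $P_{x^*}$. Under $U_s$, the sums of distinct $m$-sets are uniform and pairwise independent, so $\mathbf Eg(a)^2\le1/D$. Hence $\mathbf E\sum_i|g(x_i^*)|\le n/\sqrt D\to0$. By the formula just proved, $L_y(x^*)\to1$ in probability under $U_s$. By (2), the statistical distance between the two laws is $\mathbf E_{U_s}(1-L_y(x^*))_+$, which tends to zero. ∎

*Proof of Theorem 1.* Suppose that $\theta=O(1)$. If $N\le n^{1/2}$, then $\theta\to0$ and Theorem 3 applies. Otherwise the last proof shows that Lemma 4(c) also holds under $P_{x^*}$. Theorem 2 then places every $L_y(x)$ between $e^{-\theta}-o(1)$ and $e^\theta+o(1)$. To attain either bound, give $n-1$ users the value that maximizes or minimizes $g$, and let the last user correct the sum.

Now suppose that $\theta\to\infty$, so that $N\ge n^{1/2}$. Let $\mathcal E$ be the event that $\max_xL_y(x)\le K_0$, for a constant $K_0$. By (2), $P_{x^*}(\mathcal E)\le K_0U_s(\mathcal E)$. So it suffices to work under $U_s$.

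**Case 1: $N\le n^{m-3/4}$.** Fix $K$ and let $J=\lfloor Kn/\theta\rfloor$. Then $J\to\infty$, $J=o(n)$ and $J^2=O(K^2D/\ln n)$. By Lemma 4, with high probability $Jg^*\le K+o(1)$, $J\kappa\to0$ and
$$J^3\Delta=O\Big(\frac Jn+\frac{J\ln n}D\Big)\cdot O\Big(\frac{J^2}{n^2}+\frac{J^2\ln n}D\Big)\to0.$$
Let $a$ maximize $g$. Lemma 6 with $j^*=J$ gives
$$N^J\Pr[y_{B_1}=\dots=y_{B_J}=a]=e^K+o(1).$$
The left side is the average of $L_y(x)$ over the feasible $x$ that begin with $J$ copies of $a$. Since $K$ is arbitrary, the maximum tends to infinity.

**Case 2: $n^{m-3/4}<N\le n^{m+1}$.** Let $x$ be a uniformly random feasible input. Its coordinates are uniform and pairwise independent, and $\mathbf E[L_y(x)\mid x_i]=1+g(x_i)$. By $\mathbf E_xL_y(x)=1$ and Bessel's inequality,
$$\max_xL_y(x)\ge\mathbf E_xL_y(x)^2\ge n\,\mathbf E_ag(a)^2.$$
Lemma 3, with $W=[M]$ and $k=m$, still holds with high probability after conditioning on the sum. It shows that the right side is $(1+o(1))n/D\to\infty$.

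**Case 3: $N>n^{m+1}$.** Let $a$ be the sum of any $m$ messages. Then $\max_xL_y(x)\ge\rho_y(a)\ge1/D\to\infty$. ∎

### 2.7 Resilience Against Colluding Users

Suppose that a fixed set of users reveal their inputs and messages to the analyzer. Let $n'\to\infty$ be the number of remaining users, and define $\theta'$ with $n'$ in place of $n$.

**Corollary 1.** *If $\theta'=O(1)$, then with high probability the following holds for all priors on the remaining inputs that give their sum positive probability. The posterior given the remaining messages is pointwise within a factor $e^{2\theta'}+o(1)$ of the prior conditioned on that sum.*

*Proof.* Deleting the revealed messages leaves a transcript $y$ of $n'$ users. By (2), the ratio of the two distributions at $x$ is $L_y(x)$ divided by a weighted average of values of $L_y$. Apply Theorem 1. ∎

## 3 Conclusion and Open Problems

Covering all inputs at once costs the invisibility cloak only a logarithmic factor in the size of the group. Up to that point, the numbers of $m$-sets with each sum asymptotically determine the whole likelihood function.

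Our estimates are asymptotic and need very large $n$, so they do not improve concrete parameter choices. We have not optimized the exponent of $\delta$ in Theorem 3, and we have not treated $m$ growing with $n$. It would also be interesting to find the weaker threshold at which $L_y(x)>0$ for all feasible $x$. We expect it to be near $N=n^{m-1}/\ln n$, but our expansion does not reach that far.

## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.

[2] B. Balle, J. Bell, A. Gascón and K. Nissim. Private summation in the multi-message shuffle model. *CCS*, 2020. arXiv:2002.00817.

[3] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33:514–560, 2005.

[4] S. Chatterjee. A simple invariance theorem. Preprint, 2005.

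[5] A. Cheu and C. Yan. Pure differential privacy from secure intermediaries. Preprint, 2021.

[6] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.

[7] D. Conlon and W. T. Gowers. Combinatorial theorems in sparse random sets. *Ann. of Math.*, 2016.

[8] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[9] S. Eberhard. More on additive triples of bijections. arXiv:1704.02407.

[10] S. Eberhard, F. Manners and R. Mrazović. Additive triples of bijections, or the toroidal semiqueens problem. *J. Eur. Math. Soc.*, 2019.

[11] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh and A. Sinha. Differentially private aggregation in the shuffle model: almost central accuracy in almost a single message. *ICML*, 2021. arXiv:2109.13158.

[12] B. Ghazi, P. Manurangsi, R. Pagh and A. Velingker. Private aggregation from fewer anonymous messages. *EUROCRYPT*, 2020. arXiv:1909.11073.

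[13] B. Ghazi, R. Pagh and A. Velingker. Scalable and differentially private distributed aggregation in the shuffled model. arXiv:1906.08320.

[14] D. Glynn. The permanent of a square matrix. *European J. Combin.*, 2010.

[15] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography from anonymity. *FOCS*, 2006.

[16] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.

[17] B. Roos. New inequalities for permanents and hafnians and some generalizations. arXiv:1906.06176.
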